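# TEACH ME TO HALT: UNDECIDABILITY OF EXACT REGRET-BASED POST-TRAINING AND HARDNESS OF ITS FINITE-SAMPLE FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret-minimization fine-tuning (RMFT) samples trajectories in hidden scenarios, keeps the best ones in each scenario, and imitates them. Recent work asks when this improves the deployed policy, and proves convergence to the best admissible rule in a one-round binary model. We show that the question has no computable answer for general finite one-round models. Given a rational elite fraction $\alpha$, a tolerance $\varepsilon$, and a two-counter machine, we construct a one-round contextual bandit and run exact population RMFT from the uniform policy. If the machine halts, regret converges to its best admissible value, which is at most $\varepsilon$. Otherwise it converges to its worst value, which is at least $1-\alpha-\varepsilon$. Undecidability persists in one fixed environment when only the initialization varies. It also holds for exact imitation of the best $k$ of $L$ rollouts, with one round if $2\le k\le L-2$, and with two rounds and context-only policies if $k\in\{1,L-1\}$. At the same horizons, predicting the finite-sample algorithm at an iteration given in binary is PSPACE-hard, even under small multiplicative fitting errors.

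## 1 INTRODUCTION

A simple way to train a decision-making agent is to let it imitate its own best attempts. In RMFT (Park et al., 2025), an evaluator who knows the scenario ranks the attempts by regret, and a policy that does not know the scenario is fitted to the winners.

Anonymous (2027) ask when this produces a better deployed policy. They bound regret by an *accessibility* term, determined by the initial lower tail, plus *realizability* residuals measured along the run. They also solve a one-round model with two scenarios, where exact imitation converges geometrically to the best admissible rule. In their experiments, the same procedure helps greatly from one initialization and not at all from another. The natural goal is a criterion that explains such outcomes in advance: *given the environment and the initial policy, can one tell whether RMFT will help?*

We prove that one cannot in general, even with a single round, exact scores, and exact maximum likelihood over all policies. There are three results. First, scenarios can be combined so that selection pushes the policy along any prescribed quadratic vector field, to any accuracy. Second, exact RMFT can execute any two-counter machine, and it reaches the best or the worst regret according to whether the machine halts. Third, the finite-sample algorithm can execute any polynomial-space computation with polynomially many samples per iteration. For the two extreme rules, which keep or discard a single rollout, all three results use two rounds and policies that see only the current context.

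### 1.1 Related Work

#### 1.1.1 Selection and Imitation in Post-Training

Reward-weighted regression and success conditioning converge to optimal policies in Markov decision processes under suitable assumptions (Štrupl et al., 2022; Brun & Sun, 2026). Ferbach et al. (2024) and Zhao et al. (2025) prove convergence results for retraining on curated samples, and the latter suggest that strong heterogeneity among curators may destroy convergence. Paster et al. (2022) show that imitating lucky outcomes can fail. De Vries et al. (2026) analyze the risk attitude of top-$k$ filtering, and Cai & Zheng (2026) study best-of-$N$ comparisons under heterogeneous rankings as a game. These works give guarantees or identify particular failures. Our results limit every computable attempt to separate success from failure.

#### 1.1.2 Computation by Learning Dynamics

The closest results are those of Andrade et al. (2021; 2023), who show that continuous-time replicator dynamics in matrix games can approximate general dynamics and are Turing complete. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent. In those settings the designer chooses payoffs or training examples directly. Here the designer controls the update only through rankings within scenarios, and the update is a full maximum-likelihood refit.

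Several of our ingredients have earlier sources. Building prescribed aggregate behavior from rankings goes back to McGarvey (1953). Computation with piecewise-constant velocities and exponentially encoded counters comes from hybrid systems (Asarin et al., 1995; Henzinger et al., 1998). Piecewise-linear descriptions of replicator dynamics near the boundary appear in Gaunersdorfer & Hofbauer (1995), and continuous realizations of Boolean networks in Glass & Kauffman (1973).

## 2 DECISION POLICIES AND RANK-BASED SELECTION

### 2.1 Finite Contextual Environments

An *environment* has finitely many scenarios, contexts, and actions, and all its numerical data are rational. A scenario $s$ is drawn from a prior $\rho$. Each rollout then draws a finite evaluator-only variable $\omega$. The pair $(s,\omega)$ determines contexts $X_1,\dots,X_T$ and mean rewards $\mu_t(a)\in[0,1]$. The score is

$$\overline R=\frac1T\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(A_t)\Big).$$

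A policy is an arbitrary conditional law $\pi(a\mid x)$ given the current context. For $T=1$, these are all the admissible policies. We write $r(\pi)=\mathbb E\overline R$, $r_j=r(\pi_j)$, and $r_{\min},r_{\max}$ for the extreme values of $r$ over policies.

An environment is *plain* if $T=1$ and the mean rewards depend only on $(s,X_1)$. This is the one-round case of Eq. (1) in Anonymous (2027).

> **Algorithm 1: RMFT** (Park et al., 2025). Repeat for $j=0,\dots,J-1$:
> 1. Draw $M$ independent scenarios, and $L$ independent rollouts of $\pi_j$ in each.
> 2. Keep the $k$ lowest-scoring rollouts of each scenario, with uniform tie-breaking.
> 3. Let $\pi_{j+1}$ be the maximum-likelihood policy for the kept context–action pairs. Unseen contexts are left unchanged.

### 2.2 The exact update

The *rank* of a rollout with score $z$ in scenario $s$ is $u=P^s_\pi(\overline R<z)+U\,P^s_\pi(\overline R=z)$, where $U$ is an independent uniform variable. Selection reweights rollouts by $w(u)$. We consider two kinds of rule:

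$$w(u)=\frac{\mathbf 1\{u\le\alpha\}}{\alpha}\quad\text{(cutoff)},\qquad w(u)=\frac Lk\,\mathbb P\big(\mathrm{Bin}(L-1,u)<k\big)\quad\text{(batch)}.$$

Here $\alpha\in(0,1)$ is rational and $1\le k<L$. The cutoff rule is the elite operator of Anonymous (2027). The batch rule is Algorithm 1 with $M=\infty$.

*Exact RMFT* is the population maximum-likelihood update $\pi_{j+1}(a\mid x)\propto\pi_j(a\mid x)\,C_{x,a}(\pi_j)$, where

$$C_{x,a}=\sum_s\rho(s)C^s_{x,a},\qquad C^s_{x,a}(\pi)=\sum_tP^s(X_t=x)\,\mathbb E^s_\pi[w(u)\mid X_t=x,A_t=a].$$

Rescaling $\rho$ does not change the update, so we specify priors by unnormalized weights.

**Horizon convention.** All results use $T=1$ for cutoff rules and for batch rules with $2\le k\le L-2$. This includes the choice $(k,L)=(20,200)$ of Anonymous (2027). They use $T=2$ when $k\in\{1,L-1\}$.

In our constructions an action is a pair consisting of a *bit* and a *label* in $\{1,\dots,K\}$. The label never affects the law of the score. The contexts are $1,\dots,n$ and, when $T=2$, a filler in which the bit is also irrelevant. The state is therefore $q\in[0,1]^n$, where $q_x$ is the probability of bit $1$ in context $x$. With $\theta_x=\log(q_x/(1-q_x))$, the update is

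$$\theta_{j+1,x}=\theta_{j,x}+\log\frac{C_{x,1}(q_j)}{C_{x,0}(q_j)}. \tag{1}$$

The *drift* of a scenario is the vector field $G^s_x=C^s_{x,1}-C^s_{x,0}$. The drift of a weighted family is the weighted sum of its members' drifts.

## 3 FROM SELECTION RULES TO COMPUTATION

This section states the main results, which are proved in Appendices A–C. Fix a rule and its horizon. The first result shows that selection imposes no gradient or monotonicity structure on the drift.

**Lemma 3.1 (Every quadratic drift can be approximated).** *Let $F:[0,1]^n\to\mathbb R^n$ be polynomial of degree at most two, and let $\kappa>0$. For all sufficiently large $K$, some finite family of scenarios with positive rational weights has drift uniformly within $\kappa$ of $F$. Its functions $C^s_{x,b}$ are Lipschitz, semialgebraic, and rational at rational points.*

### 3.1 An undecidability theorem

A two-counter machine has finitely many instructions. Each one halts, increments a counter, or branches on whether a counter is zero and decrements it otherwise. Input $N$ means initial counters $(N,0)$. Halting on input $0$ is undecidable, and some fixed machine has an undecidable set of halting inputs (Minsky, 1967).

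**Theorem 3.1 (Best or worst regret according to halting).** *Fix a rational $\varepsilon\in(0,1)$. From a two-counter machine one can compute an environment with $r_{\max}>0$ and $r_{\min}\le\varepsilon r_{\max}$. From each input $N$ one can then compute a rational full-support policy $\pi_0^{(N)}$ with $r_0=(r_{\min}+r_{\max})/2$, from which exact RMFT behaves as follows.*

1. *If the machine halts, then $r_j\to r_{\min}$. However, $r_j\ge r_0$ for every $j$ below its running time.*
2. *If it does not halt, then $r_j\to r_{\max}$, and $r_j\ge r_0$ for all $j$.*

*The policies $\pi_0^{(N)}$ are within total variation $\varepsilon$ of one another in every context. For a cutoff rule, $r_{\max}\ge1-\alpha-\varepsilon$. When $T=1$, the environment can be taken plain. For any one input, the action set can be enlarged so that the initial policy is uniform.*

The proof stores the counters in ratios of logits. When all logits are large, (1) moves at a nearly constant velocity determined by their signs. Lemma 3.1 lets us prescribe the limiting velocities exactly. Each sign change causes a bounded error, which we make harmless by enlarging the stored numbers geometrically.

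### 3.2 Finite samples and imperfect fitting

Theorem 3.1 uses arbitrarily small probabilities. A different construction keeps every bit probability bounded below and applies to Algorithm 1 itself.

**Theorem 3.2 (Finite-sample hardness).** *Fix $1\le k<L$. Given an environment, a rational initial policy, $M$ in unary, and $J$ in binary, it is PSPACE-hard to distinguish these two cases for Algorithm 1:*

1. *with probability at least $0.99$, $r_J\le r_0/10$;*
2. *with probability at least $0.99$, $r_j\ge9r_0/10>0$ for all $j\le J$.*

*There is $\delta_0>0$, depending only on $(k,L)$, such that the hard instances keep their answers when an adversary changes every fitted action probability by a factor in $[e^{-\delta_0},e^{\delta_0}]$ after each iteration.*

## 4 ACCESSIBILITY, INITIALIZATION, AND STOPPING

In Theorem 3.1, every scenario has positive initial mass at zero regret. The accessibility term of Anonymous (2027) thus vanishes after finitely many iterations. The next result shows that no computable replacement for it can characterize the outcome.

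**Corollary 4.1.** *For exact RMFT under any fixed rule, at its horizon:*

1. *Given an environment and the uniform initialization, it is undecidable whether $r_j<r_0$ for some $j$, and whether $r_j\to r_{\min}$.*
2. *In one fixed environment, both questions are undecidable as functions of the rational initial policy.*
3. *No computable iteration budget guarantees an improvement on every instance with $r_j\to r_{\min}<r_0$.*
4. *For a cutoff rule and rational $\varepsilon\in(0,1)$, every computable rational upper bound on $\limsup_jr_j$ is at least $1-\alpha-\varepsilon$ on some instance with $\lim_jr_j\le\varepsilon$.*

*Proof.* Items 1 and 2 follow from Theorem 3.1 and the two forms of Minsky's theorem. A budget as in item 3 would bound the running time of every halting machine. A valid bound as in item 4 is at least $1-\alpha-\varepsilon$ on all non-halting instances. If it were smaller on all halting instances, it would decide halting. □

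**What the results do not establish.** These are worst-case statements about tabular fitting, and they do not say that typical language-model runs are unpredictable. Theorem 3.1 uses an exactly tuned prior. Theorem 3.2 uses exponentially many iterations, and its regrets are inversely proportional to the number of contexts. For $k\in\{1,L-1\}$, the one-round case remains open.

## 5 CONCLUSION

Keeping an elite fraction within each hidden scenario and imitating it exactly is a universal form of computation, already with one round. The environment and the initial policy determine whether training helps, but no algorithm can extract the answer from them in general. A complete computable theory of RMFT must therefore restrict the environments or change the procedure.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THE QUADRATIC DRIFT LEMMA

We first allow arbitrary per-round *losses* in $[0,1]$ in place of regrets. Section A.3 converts them to regrets.

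In a *window scenario*, $\omega$ makes all losses $0$ with probability $\xi$ and all losses $1$ with probability $1-\xi-\zeta$, where $0<\xi<\xi+\zeta<1$. With the remaining probability $\zeta$, the rollout is in the window and its score lies in $(0,1)$. A rollout of rank $t$ within the window has overall rank $\xi+\zeta t$. Rollouts outside the window contribute nothing to the drift.

Let $\mathcal K$ be the uniformly closed convex cone generated by the drifts of the window scenarios constructed below. Then $\mathcal K\cap-\mathcal K$ is a linear space. We show that it contains every field $m(q)e_x$, where $m$ is a monomial of degree at most two and $e_x$ is a coordinate vector.

### A.1 One round

A *design* is a tuple $\phi=(\phi_x)_{x\le n}$ of continuous piecewise-linear functions on $[0,1]$ with rational data, $\phi_x(0)=\phi_x(1)=0$, and $|\phi_x'|\le1/(2n)$. Partition $[0,1]$ into intervals on which all of them are linear.

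Draw the context uniformly, independently of whether the rollout is in the window. In the window, bit $b$ in context $x$ receives a point $Z$ with density $1+bn\phi_x'$. Its loss is the midpoint of the interval containing $Z$. The position of $Z$ inside that interval is uniform and can serve as the tie-breaker. The rank within the window is then $t_q(Z)$, where

$$t_q(z)=z+\sum_yq_y\phi_y(z),\qquad \tfrac12\le t_q'\le\tfrac32 .$$

For $g\in L^1[0,1]$, define

$$G_\phi[g]_x(q)=\int_0^1g(t_q(z))\,\phi_x'(z)\,dz .$$

The scenario has drift $\zeta\,G_\phi[w(\xi+\zeta\,\cdot)]$. A change of variables gives $\|G_\phi[g]\|_\infty\le\|g\|_{L^1}$.

**Step 1: cubic weights are available.** Let $\mathcal V$ consist of those $g$ for which $G_\phi[g]\in\mathcal K$ for every design. It is a closed convex cone in $L^1$. It contains all constants, since they give zero drift. It is invariant under $g\mapsto g(1-\cdot)$, as one sees by replacing $\phi(z)$ with $-\phi(1-z)$. By closedness, it contains $w(\xi+\zeta\,\cdot)$ for all real admissible $\xi,\zeta$.

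We choose a smooth $v$ whose second derivative takes both signs.

- For a batch rule with $2\le k\le L-2$, take $v=w$. Its derivative is a negative multiple of $u^{k-1}(1-u)^{L-k-1}$, which vanishes at both endpoints.
- For a cutoff rule, convolve $w$ with a narrow smooth probability density. On a subinterval of $(0,1)$ around $\alpha$, the result passes from one constant to another.

In both cases $v(u+\zeta\,\cdot)\in\mathcal V$ for interior $u$ and small $\zeta$, by averaging over $\xi$ in the second case.

Subtract $v(u)$, divide by $\zeta$, and let $\zeta\to0$. This gives $v'(u)t\in\mathcal V$, so reflection gives $\pm t\in\mathcal V$. We may now also subtract the linear Taylor term and divide by $\zeta^2$. Since $v''$ takes both signs, $\pm t^2\in\mathcal V$. Finally, $v'''(u)\ne0$ for some $u$. Subtracting the quadratic term gives one of $\pm t^3$, and reflection gives the other.

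**Step 2: isolating a monomial.** Fix $d\in\{1,2,3\}$ and contexts $x_1,\dots,x_d$, not necessarily distinct. Let $\psi_1\ge0$ be a tent supported on $[1/3,2/3]$. Let $\psi_2=\psi_3$ be a trapezoid that equals $1$ there and vanishes at $0$ and $1$. For small rational $\beta_i$, use the design $\phi=\sum_{i\le d}\beta_i\psi_ie_{x_i}$.

The field $G_\phi[t^d]$ lies in $\mathcal K\cap-\mathcal K$ and is polynomial in $\beta$. By interpolation, each of its coefficients lies in that space. The coefficient of $\beta_1\cdots\beta_d$ is

$$d!\sum_{i\le d}e_{x_i}\prod_{l\ne i}q_{x_l}\int_0^1z\,\psi_i'(z)\prod_{l\ne i}\psi_l(z)\,dz .$$

Terms with $i\ge2$ vanish because $\psi_i'\psi_1=0$. The remaining term is $-d!\,(\int\psi_1)\,q_{x_2}\cdots q_{x_d}\,e_{x_1}$, as required.

### A.2 Two rounds

Now let $w$ be any batch weight, and fix a rational $\xi$ with $w'(\xi)\ne0$. Take two lists $I,I'$ of at most two contexts each. Write $q_I=\prod_{x\in I}q_x$, counting repetitions.

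Outside the window, show only the filler. In the window, show list $I$ with probability $p$ and list $I'$ otherwise, padded with the filler. Assign losses as follows.

- In list $I$, a listed context with bit $b$ loses $(1-b)/10$. Add $(|I'|+\frac12)/10$ to the first round's loss.
- In list $I'$, a listed context with bit $b$ loses $b/10$. Add $1/10$ to the first round's loss.

An $I$-rollout never ties with an $I'$-rollout. It wins exactly when all listed bits in both rollouts equal $1$.

The drift is the gradient in $q'$, at $q'=q$, of the expected weight of a $q'$-rollout ranked against $q$. Divide it by $\zeta^2$ and let $\zeta\to0$. The uniform limit is $w'(\xi)\nabla_{q'}\mathbb E_{q'}[t]$, where $t$ is the rank within the window. Replacing each window loss $\ell$ by $1-\ell$ reverses its sign. So this field lies in $\mathcal K\cap-\mathcal K$.

The quantity $\mathbb E_{q'}[t]$ is a quadratic form in $(p,1-p)$, with cross coefficient $1-q'_Iq_{I'}+q_Iq'_{I'}$. Combining $p=0,\frac12,1$ shows that

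$$[I\,|\,I']:=q_{I'}\nabla q_I-q_I\nabla q_{I'}\in\mathcal K\cap-\mathcal K .$$

The required monomials follow from

$$[x\,|\,\emptyset]=e_x,\qquad[x,y\,|\,\emptyset]+[x\,|\,y]=2q_ye_x,\qquad[x,y\,|\,y']+[x,y'\,|\,y]=2q_yq_{y'}e_x .$$

### A.3 From losses to regrets

Choose a finite family with positive rational weights and drift within $\kappa/2$ of $F$. In each round, let $\omega$ also contain an independent uniform *lucky label*. Actions with that label have mean reward $1$. Every other action has mean reward one minus its loss. The regret is therefore the loss, replaced by $0$ with probability $1/K$.

As $K\to\infty$, each drift converges uniformly to its previous value. For $T=1$, the only effect is to replace $(\xi,\zeta)$ with $(\xi+(1-\xi)/K,\ \zeta(1-1/K))$, and $G_\phi$ is continuous on $L^1$. For $T=2$, score laws and ranks change by $O(1/K)$, and $w$ is Lipschitz.

For batch rules, $C^s_{x,b}$ is a rational polynomial. For cutoff rules it is a rational combination of quotients $(W(u_2)-W(u_1))/(u_2-u_1)$, where $W(u)=\min\{u/\alpha,1\}$. The endpoints $u_1,u_2$ are affine in $q$, and $u_2-u_1$ is bounded below. This gives the stated regularity and proves Lemma 3.1. □

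A uniform bound between a drift and a rational polynomial is a decidable statement about real closed fields (Tarski, 1951). The families and their Lipschitz constants can thus be found by enumeration.

## B PROOF OF THE UNDECIDABILITY THEOREM

### B.1 A program on orthants

Assume that the machine's first instruction does not halt. After $m$ steps, represent its counters $N_1,N_2$ by three *registers*:

$$Y_0=2S_m,\qquad Y_1=4^{N_1}S_m,\qquad Y_2=4^{N_2}S_m,\qquad S_m=8^mS_0 .$$

Counter $c$ is zero exactly when $Y_c<Y_0$, and the compared values always differ by a factor of at least two. A machine step becomes at most four *lines*: an optional comparison, followed by multiplication of each register by some $\lambda\in\{2,8,32\}$. No line is its own successor. Call the first line $i_0$ and the halting destination $\star$.

The contexts are the three registers and the following *flags*:

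- the output flag $\star$;
- flags $i$ and $f_1(i)$ for each line $i$;
- flags $f_2(i,c)$ and $f_3(i,c)$ for each register $c$ mentioned in line $i$.

Identify an orthant of logit space with its set of positive coordinates, and also with the corresponding vertex of $[0,1]^n$.

For a line $i$ and a register $c$ that it mentions, let $i'$ be the next line. For a comparison, this means the branch taken when $c$ is the smaller register. Include the arrows

$$\begin{aligned}\{i\}&\to\{i,f_1\}\to\{i,f_1,c\}\to\{i,c\}\to\{i,c,f_2\}\to\{c,f_2\}\\&\to\{c,f_2,f_3\}\to\{f_2,f_3\}\to\{f_2\}\to\{f_2,i'\}\to\{i'\}.\end{aligned}$$

If $i'=\star$, stop at the *terminal* orthant $\{f_2,\star\}$. Also include $\{i_0,\star\}\to\{i_0\}$. Let $\mathcal S$ be the set of all these orthants. An *exit* of $\sigma\in\mathcal S$ is a coordinate flipped by an arrow leaving $\sigma$.

Define an integer velocity $V(\sigma)$ through its effect on magnitudes.

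- Exits shrink at rate $1$. All other flags grow at rate $1$.
- In $\{i,f_1,c\}$, register $c$ grows at rate $\lambda$ if line $i$ multiplies it by $\lambda$. If line $i$ is a comparison, both compared registers grow at rate $1$.
- In $\{f_2,f_3\}$, register $c$ grows at rate $1$.
- In a terminal orthant, all registers grow at rate $1$.
- In every remaining case, a register that is not an exit is at rest.

Motion at these velocities executes the line. Register $c$ is emptied into $f_1$ and refilled with the required multiple. In a comparison, the smaller register reaches zero first, and both are then restored. The passage through $f_3$ returns $c$ to its negative sign without changing its magnitude.

**Interpolation.** Assign to each $\sigma\in\mathcal S$ of size at most two the monomial $\prod_{x\in\sigma}q_x$. Assign to the three kinds of triple the monomials $q_{f_1}q_c$, $q_iq_{f_2}$, and $q_cq_{f_3}$. Each of these last monomials vanishes at every other vertex of $\mathcal S$. With vertices ordered by size, the evaluation matrix is unitriangular. There are therefore multilinear rational polynomials $\ell_\sigma$ of degree at most two with $\ell_\sigma(\sigma')=\mathbf 1\{\sigma=\sigma'\}$ on $\mathcal S$.

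Put $F=\sum_\sigma V(\sigma)\ell_\sigma$. Along the cube edge of an arrow that flips $x$, the component $F_x$ is affine. It points in the crossing direction with size at least $1$ at both ends, and hence along the whole edge.

### B.2 Realizing the velocities exactly

**Lemma B.1.** *One can compute an environment and a rational $\eta>0$ such that*

$$\Psi_x(q)=\frac{\log(C_{x,1}(q)/C_{x,0}(q))}{\log(1+\eta)}$$

*is Lipschitz, equals $V$ on $\mathcal S$, and is uniformly within $1/2$ of $F$. Moreover,*

$$r(\pi)=r_{\min}+(r_{\max}-r_{\min})(1-q_\star), \tag{2}$$

*and $r_{\min},r_{\max}$ satisfy the bounds in Theorem 3.1.*

*Proof.* We use two additional kinds of scenario. When $T=2$, their second round is a filler with zero loss. Let $\gamma\in(0,1)$ be a rational number to be chosen last.

The *base scenario* draws context $x$ with rational probability $p_x>0$, where $p_\star\ge1-\varepsilon/4$. For a batch rule, all its losses are zero. For a cutoff rule, all losses are zero with probability $\alpha$. Otherwise the loss is $1$ for bit $0$ in context $\star$, and $\gamma$ in every other case; lucky labels are used as in Section A.3. Under either rule, only zero-regret rollouts are selected, and their probability does not depend on the context or bit. Thus $C^s_{x,b}=p_x$ in this scenario.

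The *payment scenario* $(x,b)$ shows context $x$. Bit $b$ has a positive regret and the other bit has regret zero. Its functions $C^s$ have the regularity in Lemma 3.1 and do not depend on the size of the positive regret.

By Lemma 3.1, choose families with drifts $G^{x,\sigma}$ within $\kappa$ of $\ell_\sigma e_x$. Choose one more with drift $G'$ within $\kappa$ of

$$(p_xF_x)_x-\sum_{x,\sigma}\ell_\sigma e_x .$$

We may include every payment scenario in this last family, with a sufficiently small positive weight. Give weight $1$ to the base scenario, multiply the last family by $\eta$, and multiply family $(x,\sigma)$ by $\eta y_{x,\sigma}$.

The requirement $\Psi_x(\sigma)=V_x(\sigma)$ is

$$\frac{C_{x,1}(\sigma)-C_{x,0}(\sigma)}{\eta}=C_{x,0}(\sigma)\,\frac{(1+\eta)^{V_x(\sigma)}-1}{\eta}.$$

This is a square rational linear system in $y$. Its left side is $p_xV_x(\sigma)-1+y_{x,\sigma}$ plus an affine function of $y$ with coefficients $O(\kappa)$. Its right side is $p_xV_x(\sigma)$ plus an affine function with coefficients $O(\eta)$, once the families are fixed.

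Choose $\kappa$ small, and then $\eta$ small. The system has a rational solution $y=\mathbf 1+O(\kappa)+O(\eta)$, so all weights are positive. Uniformly on the cube, $C_{x,b}=p_x+O(\eta)$ and $\Psi=F+O(\kappa)+O(\eta)$. This proves the claims about $\Psi$.

We now adjust regret values without changing any ranking. Multiply all window losses by $\gamma$. Set the positive regrets in payment scenarios $(\star,0)$ and $(\star,1)$ to $1$ and $\gamma$. Mean regret is affine in $q$. For each $x\ne\star$, choose its two payment regrets, positive and of size $O(\gamma)$, to cancel the coefficient of $q_x$.

For small $\gamma$, this gives (2), with $r_{\min}=O(\gamma)$ and $r_{\max}$ bounded away from zero. For a cutoff rule, $r_{\max}\ge(1-O(\eta))\,p_\star(1-\alpha)(1-1/K)$. This is at least $1-\alpha-\varepsilon$ when $K$ is large and $\eta$ is small. □

### B.3 Crossing one orthant

Put $h=\log(1+\eta)$ and $z=\theta/h$. Then (1) reads $z_{j+1}=z_j+\Psi(q_j)$. Choose constants $B\ge\sup\|\Psi\|_\infty$ and $\Lambda$ with $\|\Psi(q)-\Psi(q')\|_\infty\le\Lambda\|q-q'\|_1$. If $z_x$ has the sign prescribed by $\sigma$, then $|q_x-\sigma_x|\le e^{-h|z_x|}$.

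We say that $z$ *enters $\sigma$ through $x'$* if an arrow into $\sigma$ flips $x'$, the signs of $z$ agree with $\sigma$, and $|z_{x'}|\le B$. The value $z_{x'}=0$ is allowed.

**Lemma B.2.** *There are computable constants $E\ge B$ and $\mu_0$ with the following property. Suppose $z_j$ enters $\sigma$ through $x'$, and an arrow $\sigma\to\sigma^+$ flips $x$. Put $D=|z_{j,x}|$ and assume $\mu_0\le\mu\le D\le e^{h\mu/2}$. Suppose every coordinate other than $x,x'$ has magnitude at least $\mu$ on the segment $z_j+[0,D]V(\sigma)$. Then a later iterate $z_{j'}$ enters $\sigma^+$ through $x$, and*

$$\|z_{j'}-z_j-DV(\sigma)\|_\infty\le E .$$

*Until then, $x'$ keeps its sign and the coordinates other than $x,x'$ keep their signs and magnitudes at least $\mu/2$.*

*Proof.* Call those other coordinates bystanders. Choose $R>B$ with $\Lambda ne^{-hR}\le1/4$. Let $\mathrm{err}_t=z_{j+t}-z_j-tV(\sigma)$, which changes by at most $2B$ per step. We take $\mu_0$ large compared with all the constants below.

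*Entry.* During the first $4R+1$ steps, every coordinate except $x'$ has magnitude at least $R$. So $q$ is within $ne^{-hR}$ of the incoming edge. On that edge, $\Psi_{x'}$ points in the crossing direction with size at least $1/2$. Hence $|z_{x'}|$ grows by at least $1/4$ per step and reaches $R$ within $4R+1$ steps.

*Interior.* Continue until $|z_x|<R$ or a bystander falls below $\mu/2$. In this phase, $\|\Psi-V(\sigma)\|_\infty\le1/4$. Thus $|z_{x'}|$ grows and $|z_x|$ shrinks by at least $3/4$ per step, and the phase has at most $2D$ steps. The error added is at most

$$\Lambda\sum_t\big(e^{-h|z_{j+t,x'}|}+e^{-h|z_{j+t,x}|}+ne^{-h\mu/2}\big)\le\frac{2\Lambda}{1-e^{-3h/4}}+2\Lambda n .$$

So $\|\mathrm{err}_t\|_\infty\le E_1$ through the end of this phase, with $E_1$ independent of $D$ and $\mu$.

Since $z_x$ has not changed sign, $t\le D+E_1$. Every bystander therefore has magnitude at least $\mu-(B+1)E_1>\mu/2$. The phase must end with $|z_x|<R$. At that time $|t-D|\le R+E_1$ and $|z_{x'}|\ge\mu-R-2E_1$.

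*Exit.* For the next $4R+1$ steps, all coordinates except $x$ stay above $\mu/2\ge R$. The argument used at entry now applies to the outgoing edge. Coordinate $x$ crosses zero within these steps and overshoots by at most $B$. Adding the three bounded errors and $B|t-D|$ gives $E$. □

In a terminal orthant, the entry argument applies unchanged. Afterwards every magnitude grows by at least $3/4$ per step forever.

### B.4 Running the machine

Choose a large integer $S_0$. Start with $z_\star=0$, $z_{i_0}=S_0$, every other flag at $-S_0$, and register $c$ at $-Y_c$. Labels are uniform. This policy is rational because the odds $(1+\eta)^{z_x}$ are rational. It enters $\{i_0\}$ through $\star$, and (2) gives the stated value of $r_0$.

Call a passage through one orthant a *move*. A machine step takes at most $40$ moves. We prove by induction that at the start of step $m$:

- (a) the state enters $\{i\}$ for the correct line $i$;
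- (b) each register's log-magnitude is within $1000E\sum_{l<m}S_l^{-1}$ of $\log Y_c$;
- (c) every flag except the entering one has magnitude at least $S_m/16$.

We take $S_0$ large enough that the bound in (b) is always below $1/20$. We apply Lemma B.2 to successive moves with $\mu=S_m/32$.

*Upper bounds.* A move multiplies the largest magnitude by at most $34$. Every duration in step $m$ is therefore at most $2\cdot4^NS_0\cdot34^{40(m+1)}$. This is below $e^{hS_m/64}$ for all $m$ once $S_0$ exceeds a computable threshold.

*Registers.* By Lemma B.2, a line performs its multiplication or restoration with additive error at most $200E$ in each register. Registers exceed $0.9S_m$ at the start of each line, so four lines add at most $1000E/S_m$ to the logarithmic error. In a comparison, the correct register is smaller by more than $0.8S_m$. Lemma B.2 thus applies to the correct exit, with the other register as a bystander.

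*Lower bounds.* The first move leaves every flag except its exit above $S_m/16-E$. The second move has $D\ge0.9S_m$ and raises every flag to at least $0.9S_m-E$. In each later move, $D$ is the magnitude of the exit, and the entering coordinate grows at rate at least $1$. Hence, for the rest of the step, all durations and bystander magnitudes are at least $0.8S_m-40E\ge S_m/2$. The same holds at the end for every flag except the one that has just crossed. Since $S_m/2=S_{m+1}/16$, the induction is complete.

If the machine does not halt, $z_\star$ is never positive and tends to $-\infty$. If it halts, $z_\star$ stays nonpositive until the last machine step. The state then enters a terminal orthant, and $z_\star\to+\infty$. Equation (2) gives both conclusions of Theorem 3.1.

### B.5 The remaining claims

**Close initializations.** Every $\pi_0^{(N)}$ has $q_\star=1/2$, and its other coordinates are within $e^{-hS_0}$ of the same vertex. Take $S_0$ large.

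**Uniform initialization.** Let $K'$ be a common denominator of the $q_{0,x}$. Replace the bit by a value in $\{1,\dots,K'\}$, of which $K'q_{0,x}$ values act as bit $1$ in context $x$. The uniform policy induces $q_0$, and (1) is unchanged.

**Plain environments.** Let $T=1$. Since probabilities are rational, $\omega$ can be generated from $(s,x)$ and an independent uniform element of a finite cyclic group. Use scenarios $(s,g)$ and contexts $(x,g')$, with $g,g'$ independent and uniform, and let that element be $g+g'$.

If a policy ignores $g'$, its score law in $(s,g)$ equals its previous law in $s$. Averaging over $g$ shows that the updated policy also ignores $g'$ and follows (1). Since $g'$ is independent of $(s,x,g+g')$, observing it changes neither $r_{\min}$ nor $r_{\max}$. This completes the proof of Theorem 3.1. □

## C PROOF OF FINITE-SAMPLE HARDNESS

### C.1 Following a continuous field under perturbations

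Call a family of fields $F:[0,1]^n\to\mathbb R^n$ *local* if two conditions hold. Each component applies one of a fixed finite list of continuous functions to boundedly many coordinates. Each coordinate is read by boundedly many components.

**Lemma C.1.** *For a local family and a fixed batch rule, there are rational constants $h,\delta\in(0,1/10]$, independent of $n$, with the following property. From $F$ and an interior rational $q_0$, one can construct in polynomial time an environment with $O(n)$ additional helper contexts, and an initial policy extending $q_0$. If every logit update is perturbed by at most $h\delta$, then the original coordinates satisfy*

$$\|\theta_{j+1}-\theta_j-hF(q_j)\|_\infty\le h/10\quad\text{for all }j, \tag{3}$$

*and all helper probabilities stay in $[1/8,7/8]$. Under the normalized prior, $C_{x,b}=\Omega(1/n)$.*

*Proof.* Write $y=2q-1$. Approximate the listed functions within $1/40$ by rational polynomials in $y$. For each occurrence of a monomial $y_{x_1}\cdots y_{x_d}$ with $d\ge3$, introduce helpers $v_2,\dots,v_d$, and put $v_1=x_1$. Give helper $v_i$ the target $f_i=y_{v_{i-1}}y_{x_i}/2$ and the field $A_i(f_i-y_{v_i})$. Start it at its target. Replace the monomial by $2^{d-1}y_{v_d}$.

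The enlarged field is quadratic. Fix $\kappa\le1/4$ so small that the replacements change each original component by at most $1/40$ whenever all helpers are within $\kappa$ of their targets.

Suppose each logit step equals $h$ times the enlarged field, up to an error $h/20$. The target $f_i$ moves by at most $hB_i$ per step, where $B_i$ depends only on the polynomials and on $A_2,\dots,A_{i-1}$. Choose the $A_i$ successively so that $(A_i\kappa/2-1)/10\ge B_i$. Take $h$ so small that $y_{v_i}$ and $f_i$ each move by at most $\kappa/4$ per step.

Then $|y_{v_i}-f_i|\le\kappa$ is preserved. This is immediate when the gap is at most $\kappa/2$. When it is larger, the step stays in $|y_{v_i}|\le7/8$, where $dy/d\theta\ge1/10$. So $y_{v_i}$ moves toward its target by at least $hB_i$, and the gap cannot grow. This gives (3) and the bounds on helper probabilities.

It remains to realize the enlarged field. Expanded in $q$, it has $O(n)$ monomial terms with coefficients from a fixed finite set. Each context occurs in boundedly many terms. Apply Lemma 3.1 to each term, using only its at most three contexts. A fixed finite library of families then gives total drift error at most $1/80$ in each coordinate.

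Multiply their weights by $h$. For each context, add a scenario of weight $1$ that shows it once and has zero losses. Before normalization, $C_{x,b}=1+O(h)$ and the total weight is $O(n)$. For small constant $h$, the step (1) is within $h/40$ of $h$ times the enlarged field. Take $\delta=1/40$. □

### C.2 A local field that runs a Turing machine

Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Fix a deterministic machine deciding it on a binary tape. After polynomial padding, the machine stays within $m$ cells and halts in $2^{O(m)}$ steps. We may assume that its head moves at every step and that it accepts only at cell $1$.

Use Boolean variables $B_p$ for the tape, $H_{p,v}$ for the head being at cell $p$ in state $v$, and $U_{p,v,b}$ for a transition in progress. Suppose that reading $b$ in a non-halting state $v$ writes $b'$, moves to $p'$, and enters $v'$. The rules are:

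1. Turn on $U_{p,v,b}$ if $H_{p,v}=1$, $B_p=b$, and no $U$ variable in an adjacent cell is on.
2. Turn off $H_{p,v}$ if $U_{p,v,b}=1$.
3. Set $B_p=b'$ if $U_{p,v,b}=1$ and $H_{p,v}=0$.
4. Turn on $H_{p',v'}$ if $U_{p,v,b}=1$, $H_{p,v}=0$, and $B_p=b'$.
5. Turn off $U_{p,v,b}$ if $H_{p',v'}=1$.

Otherwise a variable keeps its value. Conflicts occur only in unreachable configurations and can be resolved arbitrarily. Along the computation, exactly one variable needs to change at a time, in the listed order. If $x_0,x_1,\dots$ are the successive changes, any three consecutive ones are distinct. Let $\star=H_{1,\mathrm{accept}}$.

Encode Boolean values by $\pm1$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$. Let $\varphi_x(\theta)$ be the multilinear extension of the update rule for $x$, evaluated at $\mathrm{clip}(\theta)$. Define

$$F_x=\mathrm{clip}\big(20\varphi_x(\theta)-\theta_x\big).$$

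These functions extend continuously to the closed cube of $q$ and form a local family. Encode the initial configuration by logits $\pm28\log2$.

Consider any sequence satisfying (3), and let each iteration take time $h$. All logits stay in $[-21,21]$. When $\varphi_x$ equals the sign of $\theta_x$, we say that $x$ is *held*. A held variable moves outward at speed at least $0.9$ while its magnitude is at most $19$. Once its magnitude is at least $18$, it remains so while held.

Stage $l$ begins when all magnitudes are at least $1$ and the signs display the configuration after $l$ changes. We show inductively that $|\theta_{x_l}|\ge12$ at that time.

During the stage, $x_l$ moves toward its new sign at speed between $0.9$ and $1.1$. It takes at least $10$ time units to enter $(-1,1)$, and at most $2.4$ more to leave. Every other variable is held throughout, except that $x_{l+1}$ may lose less than $3$ in magnitude during this crossing.

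For $l\ge1$, the variable $x_{l+1}$ differs from $x_l$ and $x_{l-1}$. It was therefore held for at least $20$ time units before the crossing and had magnitude at least $18$. For $l=0$, the same bound follows from the initialization. So it ends the stage above $15$, which closes the induction.

Each stage lasts at most $25$ time units. For a suitable $J=2^{O(m)}$, acceptance therefore implies $\theta_{J,\star}\ge18$. Rejection implies $\theta_{j,\star}\le-18$ for all $j$.

### C.3 Sampling and regret

Apply Lemma C.1 to this field, with $n=O(m)$. Add the payment scenario $(\star,0)$ with regret $1$ and a small constant unnormalized weight, so that it perturbs updates by at most $h\delta/3$. Its contribution to mean regret is $c(1-q_\star)$, where $c=\Theta(1/m)$. Multiply all other regrets by $c/100$. This changes no ranking, and gives

$$0\le r(\pi)-c(1-q_\star)\le c/100 .$$

The two outcomes of Section C.2 now imply the two regret statements in Theorem 3.2.

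Suppose all earlier perturbations were at most $h\delta$. Then all current bit probabilities are bounded below by a constant. Each sampled scenario contributes at most $2k$ selected occurrences of a given pair $(x,b)$, with mean $k\,\pi(b\mid x)C_{x,b}=\Omega(1/m)$. These contributions are conditionally independent. By the multiplicative Chernoff bound, all fitted logits are within $h\delta/3$ of their exact updates, except with probability $O(m)e^{-\Omega(M/m)}$.

Take $M$ to be a sufficiently large constant times $m^2$. A union bound over the $J$ iterations gives total failure probability at most $0.01$. Finally, fitting errors with $\delta_0=h\delta/6$ change each logit by at most $h\delta/3$. The three perturbations sum to at most $h\delta$, so Lemma C.1 applies throughout. The reduction runs in polynomial time, which proves Theorem 3.2. □
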